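# VC DIMENSION OF FINITE MULTIRESOLUTION EXPANSIONS: LINEAR OR INFINITE

Claude

*Autonomous unpublished manuscript*

**Abstract:** For any dictionary of translates and dilates of a continuous compactly supported orthonormal wavelet on $\mathbb R$, the VC dimension of the $m$-term sums is shown to be either $O(m)$ or infinite from a fixed $m$ on. A geometric criterion decides which case holds. The system $\psi(a^jt-bk-u)$ falls in the first case exactly when $\log_2a$, $b$ and $u$ are all rational.

**AMS Subject Classification:** 42C40, 41A46, 68Q32

**Key Words:** VC dimension, multiresolution analysis (MRA), wavelets, nonlinear approximation, refinable functions

## 1. Introduction

Given a dictionary $\mathcal D$ of wavelets, scaling functions or sections of projection kernels, we ask for the VC dimension $h_m(\mathcal D)$ of the linear combinations of $m$ of its members. The coefficients are unrestricted, and the terms may be taken from any scales and locations.

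The question comes from the work of Kon and Raphael [9]. Following Girosi [6], they approximate a function by a finite sum of sections of the projection kernel of a multiresolution analysis (MRA). They show that the weighted kernel at one fixed level has VC dimension at most $l^2(l+1)+1$, where $l$ counts overlapping translates of the scaling function. Their argument rests on the finite dimensionality of a scaling space over one cell of its grid. We examine what happens to the finite sums themselves when the level and the grid vary from term to term.

Varying the level turns out to be harmless. For a compactly supported MRA on $\mathbb R^d$, with all levels allowed, $h_m$ has exact order $m$. By comparison, the usual counting argument truncates the dictionary to $M$ elements and gives $O(m\log M)$. We also reduce the cubic bound of [9] to $2l+O(\sqrt{l\log l})$, and show that separate levels in separate coordinates give exact order $m\log m$.

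Our main result concerns varying the grid, for $d=1$. Consider the dictionary elements which are coarser than a given interval and are not polynomial on it. If they use a bounded number of grids at the scale of that interval, uniformly over all intervals, then $h_m=O(m)$. Otherwise $h_{m_0}=\infty$, where $m_0$ depends only on the scaling function. For example, shifting a Daubechies mother wavelet by an irrational amount before forming its dyadic system makes the VC dimension infinite, however smooth the wavelet is.

The closest later work known to us is that of Giné and Nickl [5]. They bound the covering numbers of the projection kernels at all levels, and of all translates and dilates of a function of bounded $p$-variation. These bounds hold on both sides of our dichotomy, so they cannot detect it. Small networks of infinite VC dimension are known for specially constructed activations (Macintyre and Sontag [12]). In model theory, Hieronymi and Walsberg [7] use signs of high order differences to derive smoothness from combinatorial tameness. That idea is related to our lower bound, but a general dictionary need not contain equally spaced translates from which to form differences.

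Section 2 fixes definitions, and Section 3 contains the finite bounds on $\mathbb R^d$. Section 4 describes the local structure of a scaling space. The dichotomy and its arithmetic corollary are proved in Section 5.

## 2. VC Dimension

All functions are real and defined at every point.

**Definition 1.** A family $\mathcal F$ of functions *shatters* a finite set $H$ if every subset of $H$ has the form $\{t\in H:F(t)\ge\alpha\}$ with $F\in\mathcal F$, $\alpha\in\mathbb R$. Its VC dimension is the supremum of the cardinalities of shattered sets. We write $h_m(\mathcal D)$ for the VC dimension of
$$\Sigma_m(\mathcal D)=\Big\{\sum_{i=1}^m\beta_if_i:\ \beta_i\in\mathbb R,\ f_i\in\mathcal D\Big\}.$$

Our lower bounds use only $\alpha=0$. The upper bounds in Section 3 and Theorem 14 remain valid with $\alpha\omega(t)$ in place of $\alpha$, for any fixed function $\omega$. They therefore cover weighted classes and the pseudo-dimension as well.

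If $\mathcal D$ contains $m$ linearly independent functions, then $h_m(\mathcal D)\ge m$, since their combinations interpolate arbitrary data at some $m$ points. For upper bounds we use the following standard fact.

**Theorem 2.** (Dudley, Sauer, see [1], Chapter 3) *As $F$ ranges over a vector space of dimension at most $n$, the sets $\{F\ge0\}$ cut out at most $\sum_{i\le n}\binom hi$ subsets of an $h$-point set. For $h\ge n$ this number is at most $(eh/n)^n$.*

## 3. Generalization of Kon and Raphael's Bound

Let $\phi$ be a compactly supported orthonormal scaling function for a dyadic MRA $\{V_j\}$ on $\mathbb R^d$. We assume that its refinement equation holds pointwise, and regard elements of $V_0$ as pointwise sums of its translates. The projection onto $V_j$ has kernel
$$P_j(x,t)=2^{jd}\sum_k\phi(2^jx-k)\phi(2^jt-k).$$

**Proposition 3.** *Suppose $\phi$ vanishes outside $S+[0,1)^d$, where $S\subset\mathbb Z^d$ and $|S|=l$. For fixed $j$ and positive weights $\kappa,\omega$, the VC dimension of $P_j(x,t)/(\kappa(x)\omega(t))$, with parameter $x$, is at most $2l+O(\sqrt{l\log 2l})$. The implied constant is absolute.*

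*Proof.* We may take $j=0$. The function $P_0(x,\cdot)$ lies in the span of $\{\phi(\cdot-k):k\in v-S\}$, where $v=\lfloor x\rfloor$. This span vanishes at $t$ unless $v\in\lfloor t\rfloor+S-S$. On an $h$-point set there are thus at most $hl^2$ spans to consider. Adjoin $\omega$ to each. If $h\ge2l+2$ points are shattered, Theorem 2 and Hoeffding's inequality give
$$2^h\le hl^2\sum_{i\le l+1}\binom hi\le hl^2\,2^he^{-(h-2l-2)^2/(2h)}.$$
Hence $h\le2l+2+\sqrt{2h\ln(hl^2)}$, which implies the bound. □

To treat all levels together we isolate the consequence of nestedness that we need.

**Definition 4.** The *width* $w(f)$ is the $\ell^\infty$ diameter of the support of $f$. Let $\mathcal D$ be a nonempty family of functions of finite positive width. Its *local rank* is the supremum, over all axis-parallel cubes $Q$, of
$$\dim\operatorname{span}\{f|_Q:\ f\in\mathcal D,\ w(f)\ge\operatorname{side}(Q)\}.$$

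**Theorem 5.** *If $\mathcal D$ has local rank at most $L$, then $h_m(\mathcal D)<8(3^dLm+1)$.*

*Proof.* We use the three lattice construction, see [11]. Give the cube $2^{-j}(k+[0,3)^d)$ the color $(-1)^jk\bmod3$. At each level the cubes of one color tile $\mathbb R^d$, and bisecting a cube gives $2^d$ cubes of the same color. Two cubes of one color are therefore nested or disjoint. Assign to each $f\in\mathcal D$ one of these cubes containing its support, with $2^{-j}<w(f)\le2^{1-j}$.

Let $|H|=h$. The cubes of one color have fewer than $2h$ distinct nonempty intersections with $H$, because these intersections are nested or disjoint. Group the elements of $\mathcal D$ by the color of their cube and its intersection with $H$, ignoring those with empty intersection.

The cubes of any finitely many members of one group form a chain. The smallest contains the common intersection with $H$, and consists of $3^d$ cubes whose side is less than all the widths concerned. The restrictions of the group to $H$ therefore span a space of dimension at most $3^dL$. We have shown that
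$$\mathcal D|_H\ \text{ is covered by }2\cdot3^dh\text{ spaces of dimension at most }3^dL.\tag{1}$$

Put $n=3^dLm+1$ and $y=h/n$, and suppose $H$ is shattered with $y\ge1$. Apply Theorem 2 to each sum of $m$ spaces from (1), with the constants adjoined. Since $m\le n/3^d$,
$$2^h\le\binom{2\cdot3^dh}{m}(ey)^n\le(2e9^dy)^{n/3^d}(ey)^n\le\big((18ey)^{1/3}ey\big)^n.$$
Thus $2^y\le(18ey)^{1/3}ey$, which fails for $y\ge8$. □

**Corollary 6.** *Suppose $\operatorname{supp}\phi\subset[0,q]^d$ and $K\ge q$. Let $\mathcal D$ consist of all $g(2^j\cdot)$ with $j\in\mathbb Z$, $0\ne g\in V_0$ and $w(g)\le K$. Then*
$$m\le h_m(\mathcal D)<8\big(3^d(K+q+1)^dm+1\big).$$

*Proof.* The elements of width at least $s$ all belong to $V_J$, where $J$ is the largest integer with $2^Js\le K$. At most $(K+q+1)^d$ scaling functions of level $J$ have support meeting a cube of side $s$. Apply Theorem 5. □

With $K=2q$ this dictionary includes the nonzero kernel sections at every level. For suitable $K$ it includes any compactly supported wavelet basis of the MRA. The situation changes when the coordinates are dilated separately.

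**Proposition 7.** *Let $\psi$ be a continuous compactly supported wavelet of such an MRA on $\mathbb R$, and let $d\ge2$. The dictionary of all products $\prod_{i=1}^d\psi(2^{j_i}t_i-k_i)$, $j_i,k_i\in\mathbb Z$, satisfies $h_m\asymp m\log m$ for $m\ge2$.*

*Proof.* Let $L$ be the local rank of the univariate system. Applying (1) in each coordinate covers the dictionary on $h$ points by $(6h)^d$ spaces of dimension at most $(3L)^d$. Shattering requires
$$2^h\le(6h)^{dm}(h+1)^{(3L)^dm+1},$$
so $h=O(m\log m)$.

For the lower bound we may freeze all but two coordinates. Assign signs $\varepsilon_Q$ to the $(n+1)2^n$ dyadic rectangles $Q\subset[0,1)^2$ of area $2^{-n}$, and put $M=2^{n+1}$. Bilyk and Feldheim ([2], Theorem 7) construct a set of $M$ points with exactly one point in each dyadic rectangle of area $1/M$, such that the lower left quarter of $Q$ is occupied exactly when $\varepsilon_Q=1$.

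Let $C_\varepsilon(x,y)$ count these points in $[0,x)\times[0,y)$. If $(x,y)$ is the center of $Q$, this box is the disjoint union of the lower left quarter of $Q$ and dyadic rectangles of area $1/M$. Hence $2C_\varepsilon-C_+-C_-=\varepsilon_Q$ there, where $\pm$ denote the constant sign choices. Consequently, combinations of $3M$ functions $\mathbf 1_{i\ge p}\mathbf 1_{i'\ge p'}$ take arbitrary values $\pm1$ at $(n+1)2^n$ fixed points $(i,i')\in\{1,\dots,M\}^2$.

It remains to imitate the steps $\mathbf 1_{i\ge p}$. For small $\tau>0$, choose successively a multiple $e_p$ of a univariate wavelet, an open interval $O_p$ on which $|e_p-1|<\tau$, and a point $t_p\in O_p$. Require that $e_{p+1}$ be supported in $O_p\setminus\{t_p\}$. Then $|e_p(t_i)-\mathbf 1_{i\ge p}|<\tau$. For $\tau$ small enough all signs are preserved, so $h_{3M}\ge(n+1)2^n$. □

## 4. MRA and Wavelet Background

From now on $d=1$ and $\phi$ is also continuous, as are all Daubechies scaling functions other than Haar's, see [4]. After an integer translation,
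$$\phi(t)=\sum_{k=0}^lc_k\phi(2t-k),\qquad c_0c_l\ne0.$$
Let $\mathcal V$ be the space of all sums $\sum_ka_k\phi(\cdot-k)$, with no growth condition on the coefficients. It is invariant under integer translations and under $g\mapsto g(\cdot/2)$.

**Theorem 8.** (Local linear independence, see [10], [8]) *The support of $\phi$ is $[0,l]$. If $\sum_ka_k\phi(\cdot-k)$ vanishes on an open interval $I$, then $a_k=0$ whenever $(k,k+l)$ meets $I$.*

Thus $E=\mathcal V|_{[0,1]}$ has dimension $l$, and the operators
$$T_eg(t)=g\big((t+e)/2\big),\qquad e=0,1,$$
are bijections of $E$. Their products give the rescaled restrictions to all dyadic subintervals. We call a subspace of $E$ *invariant* if both operators preserve it; their inverses then preserve it too. The subspace $P$ of polynomials in $E$ is invariant.

The next proposition belongs to the known structure theory of these operators (see Protasov [13], and [8] for local smoothness). We include a proof of the form we need.

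**Proposition 9.**

(a) *$P\ne E$, and every proper invariant subspace is contained in $P$.*

(b) *If $g\in\mathcal V$ is polynomial on an open subinterval of each cell $[k,k+1]$, $k_0\le k<k_1$, then $g$ is a single polynomial of degree less than $l$ on $[k_0,k_1]$.*

(c) *There is a largest integer $\sigma\ge0$ with $E\subset C^\sigma[0,1]$. There is no open subinterval on which all elements of $E$ are $C^{\sigma+1}$.*

*Proof.* (a) For $t\in[0,1]$ we have $\phi(t/2)=c_0\phi(t)$ and $\phi(l-t/2)=c_l\phi(l-t)$. If $P=E$, then $\phi(t)$ and $\phi(l-t)$ are nonzero monomials on $[0,1]$. Continuity forces $l>1$, and then $\int\phi(t)\phi(t+l-1)\,dt\ne0$ contradicts orthogonality.

Let $W$ be a proper invariant subspace, and put
$$\mathcal W=\{g\in\mathcal V:\ g(\cdot+k)|_{[0,1]}\in W\text{ for all }k\in\mathbb Z\}.$$
A nonzero functional annihilating $W$ gives a linear recurrence for the coefficients of $g\in\mathcal W$. Any $l-1$ consecutive coefficients therefore determine $g$, and $\dim\mathcal W<l$.

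The space $\mathcal W$ is invariant under integer translations and under $g\mapsto g(\cdot/2)$, hence also under the inverse of this dilation. It is thus invariant under dyadic translations, and by continuity under all translations. A finite dimensional translation invariant space of continuous functions consists of smooth functions and is preserved by $D=d/dt$. On $\mathcal W$ the dilation conjugates $D$ to $2D$, so $D$ is nilpotent. Hence $\mathcal W$ consists of polynomials of degree less than $l$.

Every $\gamma\in W$ extends to an element of $\mathcal W$. Indeed, applying $T_0^{-1}$ or $T_1^{-1}$ extends a rescaled element of $W$ to an interval twice as long, to the right or to the left. Alternating these steps extends $\gamma$ to $\mathbb R$, and Theorem 8 makes the coefficients of successive extensions consistent. Thus $W\subset P$.

(b) Since $T_e^{-1}P=P$, the function $g$ is polynomial on each whole cell. Take $W=P$ above. On each cell $g$ agrees with an element of $\mathcal W$. The elements belonging to adjacent cells share $l-1$ consecutive coefficients, so they coincide.

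(c) If $E\subset C^r[0,1]$ and $\gamma\in E$, then for all $n$
$$2^{nr}\|\gamma^{(r)}\|_\infty\le\|(T_0^{-n}\gamma)^{(r)}\|_\infty\le C_{r,\gamma}\|T_0^{-1}\|^n.$$
For $2^r>\|T_0^{-1}\|$ this would give $E=P$, so $\sigma$ exists. The last assertion follows because rescaled restriction to a dyadic subinterval maps $E$ onto $E$. □

We now fix the constants
$$R=\max(l,\sigma+3),\qquad m_0=1+\tfrac12lR(R+1),\qquad B=m_0+3,\tag{2}$$
and the interval $U=(\frac12,B-\frac12)$. Let $\Phi$ be a column vector of elements of $\mathcal V$ whose restrictions form a basis of $\mathcal V|_{[0,B]}$ modulo its polynomials. Derivatives of $\Phi$ are taken in the sense of distributions.

**Proposition 10.** *Let $\Theta=\pi+\sum_{p=0}^nN_p\Phi^{(p)}$, where $\pi$ is a polynomial, the $N_p$ are row vectors of polynomials, and $N_n\ne0$. Then $\Theta$ is not zero on $U$. If $n\ge R$, it is not a measure on $U$.*

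*Proof.* We first claim that if $\gamma_0,\dots,\gamma_k\in E$ and $\sum_it^i\gamma_i(t)$ is $C^{\sigma+1}$ on an open subinterval, then $\gamma_k\in P$. Rescaling a dyadic subinterval replaces $\gamma_k$ by a nonzero multiple of its image under a product of the $T_e$. We may therefore assume that the sum is in $C^{\sigma+1}[0,1]$.

For fixed $k$, the coefficients $\gamma_k$ of all such sums form an invariant subspace $W$. Suppose $W=E$, and let $\Gamma$ be a column basis of $E$. Then $M\Gamma\in C^{\sigma+1}[0,1]$ for some matrix polynomial $M(t)$ with leading term $t^k\,\mathrm{Id}$. Inverting $M$ on an interval where its determinant does not vanish contradicts Proposition 9(c). So $W\subset P$, proving the claim.

Now write $N_n\Phi=\sum_{i\le k}t^i\gamma_i$, where each $\gamma_i$ is a combination of the entries of $\Phi$ and $\gamma_k\ne0$. By Proposition 9(b), $\gamma_k$ is not polynomial on some cell of $[0,B]$. Let $I\subset U$ be an open interval in that cell. By the claim, $N_n\Phi\notin C^{\sigma+1}(I)$.

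Leibniz's rule gives
$$\Theta=\pi+D^n(N_n\Phi)+\sum_{p<n}D^p(\widetilde N_p\Phi)$$
with polynomial $\widetilde N_p$. As $\Phi\in C^\sigma(I)$, every $n$-fold primitive of $\Theta$ on $I$ differs from $N_n\Phi$ by a $C^{\sigma+1}$ function, and so is not $C^{\sigma+1}$. In particular $\Theta\ne0$. For $n\ge R$, an $n$-fold primitive of a measure lies in $C^{n-2}\subset C^{\sigma+1}$, so $\Theta$ is not a measure. □

## 5. Main Result

**Definition 11.** Fix a positive integer $K$. An *affine dictionary* is a family of functions $f=g\circ A$, where $0\ne g\in\mathcal V$ is supported in $[0,K]$ and $A$ is an increasing affine map. Both $g$ and $A$ may vary with $f$. The *grid* of $f$ is $A^{-1}(\mathbb Z)$, and its *mesh* is $1/A'$.

Given a bounded open interval $I$, consider the elements which have mesh at least $|I|$ and are not polynomial on $I$. Bisect each of their grids repeatedly until its mesh lies in $[|I|,2|I|)$, and let $G(I)$ be the number of distinct grids obtained. The *grid number* of the dictionary is $G(\mathcal D)=\sup_IG(I)$.

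This includes every family of translates and positive dilates of $\phi$, of its wavelet, or of the kernel sections.

When $G(\mathcal D)=\infty$, many grids are close to each other without being equal. We will combine the corresponding elements so that their low order Taylor terms cancel. Proposition 10 then forces the remainder to change sign. We also need a lower bound on the length of the intervals on which it keeps each sign. The next two propositions provide this. In both, $m=m_0$.

Let $\chi$ be the B-spline with simple knots $\frac12,\frac32,\dots,B-\frac12$ and integral $1$. It is of class $C^m$, positive on $U$, and zero elsewhere. A *window of scale* $\lambda$ is an interval $J=\lambda(k+[0,B])$ with $k\in\mathbb Z$ and $\lambda\in2^{\mathbb Z}$. We put
$$\langle F\rangle_J=\int F(\lambda(k+y))\chi(y)\,dy.$$

A *cluster sum* is an expression
$$F(y)=\pi(y)+\sum_{i=1}^rv_i\Phi(y+\delta_i(y)),\qquad1\le r\le m,\tag{3}$$
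where $\pi$ is a polynomial of degree less than $l$, the $v_i$ are constant row vectors, and the $\delta_i$ are affine functions. With $\|\cdot\|$ the supremum norm on $[0,B]$, we attach to this expression
$$N_p=\sum_{i=1}^rv_i\prod_{j=1}^p(\delta_i-\delta_j)\quad(0\le p<r),\qquad\|F\|_*=\|\pi\|+\sum_{p<r}\|N_p\|.$$
We call it *balanced* if $r=m$, $\pi=0$ and $N_0=\dots=N_{R-1}=0$.

**Proposition 12.** *There is $\epsilon\in(0,\frac12)$, depending only on $\phi$, with the following property. Let $F$ be a cluster sum with $\|F\|_*>0$ and all $\|\delta_i\|\le\epsilon$. Assume that $F$ is balanced or that $\int F\chi\ge0$. Then for every scale $\lambda\le\epsilon$ there is a window $J\subset U$ of scale $\lambda$ with*
$$\langle F\rangle_J\ge\epsilon\|F\|_*.$$

*Proof.* Apply Newton's interpolation formula to $z\mapsto\Phi(y+z)$ at the nodes $\delta_i(y)$, and express the divided differences by the Hermite–Genocchi formula (see [3]). Integrating by parts against $\eta\in C^m(\mathbb R)$ supported in $[0,B]$ gives
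$$\int F\eta=\int\pi\eta+\sum_{p<r}\int_{\Delta_p}(-A_\theta')^{-p}\int(N_p\eta)^{(p)}(y)\,\Phi(A_\theta(y))\,dy\,d\theta.\tag{4}$$
Here $A_\theta(y)=y+\sum_{j=1}^{p+1}\theta_j\delta_j(y)$, and $\Delta_p$ is the simplex of probability vectors $\theta$, with total mass $1/p!$. The computation is valid for smooth $\Phi$, and (4) extends to continuous $\Phi$ by locally uniform approximation.

Suppose the proposition fails along a sequence $\epsilon_\nu\to0$, for sums $F_\nu$ and scales $\lambda_\nu\le\epsilon_\nu$. Normalize $\|F_\nu\|_*=1$. On a subsequence $r$ is constant, the same alternative hypothesis holds, and the polynomials attached to $F_\nu$ converge to limits $\pi,N_p$, not all zero. Set
$$\Theta=\pi+\sum_{p<r}N_p\Phi^{(p)}/p!.$$
By (4), $\int F_\nu\eta_\nu\to\Theta(\eta)$ whenever $\eta_\nu\to\eta$ in $C^m$ with supports in $[0,B]$.

Take $0\le\eta\in C_c^\infty(U)$ and
$$\eta_\nu(y)=\sum_k\eta(\lambda_\nu k)\chi(y/\lambda_\nu-k).$$
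Then $\eta_\nu\to\eta$ in $C^m$, since each differentiation lowers the order of the B-spline and replaces the coefficients by their difference quotients. For large $\nu$, every window $J_k=\lambda_\nu(k+[0,B])$ with $\eta(\lambda_\nu k)\ne0$ lies in $U$. Hence
$$\int F_\nu\eta_\nu=\sum_k\lambda_\nu\eta(\lambda_\nu k)\langle F_\nu\rangle_{J_k}\le C_\eta\epsilon_\nu.$$
It follows that $\Theta\le0$ on $U$, so $\Theta$ is a measure there. In the balanced case this contradicts Proposition 10.

In the other case $\Theta(\chi)\ge0$. As $\tau\downarrow1$, the functions $\chi(B/2+\tau(y-B/2))$ are compactly supported in $U$ and tend to $\chi$ in $C^m$. For $\eta$ as above, they eventually dominate $c\eta$ for some fixed $c>0$. Therefore
$$0\le\Theta(\chi)\le c\,\Theta(\eta)\le0.$$
Thus $\Theta=0$ on $U$. By Proposition 10 all $N_p$ vanish, and then so does $\pi$, a contradiction. □

With this $\epsilon$ fixed, let $\lambda(x)$ denote the power of $2$ in $[x/\epsilon,2x/\epsilon)$.

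**Proposition 13.** *There is $\rho>0$, depending only on $\phi$, with the following property. Let $I_0\subset[0,1]$ be an interval, and let $0<d_{i-1}\le\rho d_i$ for $1\le i\le m$. Let*
$$f_i(s)=g_i(s+\delta_i(s)),\qquad1\le i\le m,$$
*where $g_i\in\mathcal V$ is not polynomial on $[0,1]$, and $\delta_i$ is affine with $d_i/3\le|\delta_i|\le d_i$ on $I_0$. Then there is $F\in\operatorname{span}\{f_i\}$ such that every window of scale $\lambda(d_m)$ in $I_0$ contains a window of scale $\lambda(d_0)$ on which $F>0$, and another on which $F<0$.*

*Proof.* Choose $\beta_1,\dots,\beta_m$, not all zero, such that
$$\sum_i\beta_i\,\delta_i(s)^pg_i(t)=0\qquad(s\in\mathbb R,\ t\in[0,1],\ 0\le p<R).\tag{5}$$
This is possible because (5) imposes at most $\sum_{p<R}(p+1)l=m-1$ linear conditions. Put $F=\sum\beta_if_i$. Since $-F$ also satisfies (5), it suffices to find a window on which $F>0$. Write $\lambda_i=\lambda(d_i)$, and assume $\rho\le\min(1/12,\epsilon/2)$.

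*Local form.* On a window $\lambda_r(k+[0,B])\subset I_0$ use the coordinate $y=s/\lambda_r-k$, and put $\tilde\delta_i(y)=\delta_i(s)/\lambda_r$. For $i\le r$ we have $\|\tilde\delta_i\|\le\epsilon$. Write
$$\beta_ig_i(\lambda_r(k+z))=\pi_i(z)+v_i\Phi(z),\qquad z\in[0,B].$$
By Proposition 9(b), $\deg\pi_i<l$, and $v_i\ne0$ whenever $\beta_i\ne0$. For $y\in U$ we may substitute $z=y+\tilde\delta_i(y)$. Thus $\sum_{i\le r}\beta_if_i$, plus any polynomial of degree less than $l$, agrees on $U$ with a cluster sum.

For $r=m$, the cluster sum representing $F$ is balanced. Indeed, (5) gives
$$\sum_i\tilde\delta_i(y)^pv_i=0,\qquad\sum_i\tilde\delta_i(y)^p\pi_i(z)=0\qquad(p<R).$$
The first identity gives $N_p=0$ for $p<R$. The second, with Taylor's formula and $R\ge l$, gives $\sum_i\pi_i(y+\tilde\delta_i(y))=0$. Also $\|F\|_*>0$: if $i$ is the largest index with $v_i\ne0$, then $N_{i-1}=v_i\prod_{j<i}(\tilde\delta_i-\tilde\delta_j)\ne0$.

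*Descent.* Let $J_m\subset I_0$ be a window of scale $\lambda_m$, and put $F_m=F$. We construct nested windows $J_r$ of scale $\lambda_r$, and functions
$$F_r=(\text{a polynomial of degree less than }l)+\sum_{i\le r}\beta_if_i,$$
such that $F\ge F_r$ on $J_r$, and $\langle F_r\rangle_{J_r}>0$ if $r<m$.

Given $F_r$ with $r\ge1$, write it in the form (3) in the coordinate of $J_r$, and put $M=\|F_r\|_*$. We have $M>0$; for $r<m$ this follows from (4) and the positive average. Since $\lambda_{r-1}/\lambda_r\le2\rho\le\epsilon$, Proposition 12 supplies a window $J_{r-1}$ of scale $\lambda_{r-1}$, lying in the part of $J_r$ that corresponds to $U$, with
$$\langle F_r\rangle_{J_{r-1}}\ge\epsilon M.$$

For $j<r$ we have $|\tilde\delta_r-\tilde\delta_j|\ge(\frac13-\rho)d_r/\lambda_r\ge\epsilon/8$. As $N_{r-1}=v_r\prod_{j<r}(\tilde\delta_r-\tilde\delta_j)$, it follows that
$$|v_r|\le(8/\epsilon)^mM.$$
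In the coordinate $y$, the window $J_{r-1}$ has length at most $2B\rho$, and $y+\tilde\delta_r(y)$ has slope between $0$ and $2$. Moreover $\|\pi\|\le M$, $\deg\pi<l$, and $\Phi$ is uniformly continuous on $[0,B]$. So if $\rho$ is small enough in terms of $\phi$, each of $\pi$ and $v_r\Phi(y+\tilde\delta_r(y))$ oscillates by at most $\epsilon M/4$ on $J_{r-1}$.

If $r>1$, obtain $F_{r-1}$ by replacing $v_r\Phi(y+\tilde\delta_r(y))$ with its minimum over $J_{r-1}$. Then $F_{r-1}$ has the required form, $F_{r-1}\le F_r\le F$ on $J_{r-1}$, and $\langle F_{r-1}\rangle_{J_{r-1}}\ge3\epsilon M/4$. If $r=1$, the whole of $F_1$ oscillates by at most $\epsilon M/2$ on $J_0$, so $F\ge F_1\ge\epsilon M/2>0$ there. □

We can now classify all affine dictionaries.

**Theorem 14.** *Let $\phi$ be a continuous compactly supported orthonormal scaling function on $\mathbb R$, with support $[0,l]$, and let $m_0$ be given by (2). Let $\mathcal D$ be any affine dictionary as in Definition 11.*

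(i) *If $G(\mathcal D)<\infty$, then for every $m\ge1$*
$$h_m(\mathcal D)\le32K(l+1)\big(G(\mathcal D)+1\big)\,m.$$

(ii) *If $G(\mathcal D)=\infty$, then $h_m(\mathcal D)=\infty$ for every $m\ge m_0$.*

**Remark.** The four-coefficient Daubechies function has $l=3$ and $c_0=(1+\sqrt3)/4>\frac12$, so $\sigma=0$ and $m_0=19$. Continuity cannot be omitted from the theorem. A sum of $m$ arbitrary translates and dilates of the Haar wavelet has at most $3m$ jumps, so in that case $h_m\le3m+1$.

*Proof.* (i) Divide an interval $Q$ into $K$ equal parts $I$. An element of width at least $|Q|$ has mesh at least $|I|$. Those which are polynomial on $I$ span a space of dimension at most $l$ there, by Proposition 9(b). Those sharing one bisected grid span a space of dimension at most $l+1$, since $I$ meets at most two cells of that grid. The local rank is therefore at most $K(l+1)(G(\mathcal D)+1)$, and Theorem 5 applies.

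(ii) Fix $h$, and put $m=m_0$, $n=2^hm$ and $\zeta=1/(10(n+1))$. Let $\tau>0$ be small in terms of $n$ and $\phi$. Choose $I$ with $G(I)$ sufficiently large in terms of $n$ and $\tau$. After an affine change of variable, $I=(0,1)$.

Choose one element for each of a sufficiently large finite set of the grids counted by $G(I)$. By refinement, each element can be written as $g(at-b)$ with $g\in\mathcal V$, $\frac12<a\le1$ and $0\le b<1$. Here $g$ is not polynomial on $[-1,1]$, so it is not polynomial on one of the two cells. Replacing $b$ by $b-1$ and translating $g$ if necessary, we may assume this cell is $[0,1]$. Distinct grids give distinct pairs $(a,b)$. We obtain a large set $X\subset[\frac12,1]\times[-1,1]$, whose points we identify with the maps $t\mapsto at-b$.

A bounded planar set can be divided into $O(\tau^{-2})$ parts, each with at most $\tau$ times its diameter. Repeatedly keeping the most populous part gives $X\supset X_n\supset\dots\supset X_0$ with
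$$|X_0|\ge2,\qquad\operatorname{diam}X_n\le\tau,\qquad\operatorname{diam}X_{i-1}\le\tau\operatorname{diam}X_i.$$
Choose $A\in X_0$, and choose $A_i\in X_i$ at distance at least $\frac12\operatorname{diam}X_i$ from $A$. In the variable $s=A(t)$, the dictionary element belonging to $A_i$ is
$$f_i(s)=g_i(s+\delta_i(s)),\qquad\delta_i=(A_i-A)\circ A^{-1}.$$
The interval $A^{-1}[0,1]$ lies in $[-2,4]$ and has length at least $1$. Thus $\max_{[0,1]}|\delta_i|$ is comparable to $\operatorname{diam}X_i$, with absolute constants.

Each of $\delta_0,\dots,\delta_n$ has at most one zero. Choose $s_0\in[\frac14,\frac34]$ at distance at least $2\zeta$ from all these zeros. Put $I_0=[s_0-\zeta,s_0+\zeta]$ and $d_i=\max_{I_0}|\delta_i|$. Then $|\delta_i|\ge d_i/3$ on $I_0$, and $\max_{[0,1]}|\delta_i|\le(1+1/\zeta)d_i$. Consequently
$$0<d_{i-1}\le C\tau\zeta^{-1}d_i,\qquad d_n\le C\tau,$$
with $C$ absolute. For $\tau$ small enough, $d_{i-1}\le\rho d_i$ for all $i$, and $I_0$ contains a window of scale $\lambda(d_n)$.

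For $1\le\nu\le2^h$, apply Proposition 13 to the block $f_{(\nu-1)m+1},\dots,f_{\nu m}$, obtaining $F^{(\nu)}\in\Sigma_m(\mathcal D)$. Inside every window of scale $\lambda(d_{\nu m})$ in $I_0$, we can choose a window of scale $\lambda(d_{(\nu-1)m})$ on which $F^{(\nu)}$ has either prescribed strict sign. Descending through the blocks shows that every pattern of strict signs of these $2^h$ functions occurs at some point.

Label the functions as $F^S$, $S\subset\{1,\dots,h\}$. For each $j\le h$, choose a point $s_j$ at which $F^S>0$ if $j\in S$, and $F^S<0$ otherwise. These $h$ points are shattered. As $h$ was arbitrary, $h_{m_0}(\mathcal D)=\infty$. □

For the affine systems used in constructing wavelet frames ([4], Chapter 3), the criterion becomes arithmetic.

**Corollary 15.** *Let $\psi$ be a nonzero compactly supported element of some $V_{j_0}$, for instance $\phi$ or its wavelet. For $a>1$, $b>0$ and $u\in\mathbb R$, let*
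$$\mathcal D=\{\psi(a^jt-bk-u):j,k\in\mathbb Z\}.$$
*If $\log_2a$, $b$ and $u$ are all rational, then $h_m(\mathcal D)\asymp m$. Otherwise $h_{m_0}(\mathcal D)=\infty$.*

*Proof.* We may assume $j_0\ge0$. The grid of the element $(j,k)$ and its bisections are
$$\mu\big(2^n(bk+u)+\mathbb Z\big),\qquad\mu=a^{-j}2^{-n},\quad n\ge j_0.\tag{6}$$
Suppose the three numbers have a common denominator $q$. Then at most $q$ meshes $\mu$ lie in $[|I|,2|I|)$, and there are at most $q$ grids of each mesh. Hence $G(\mathcal D)\le q^2$, and $h_m=O(m)$. Also $h_m\ge m$, since $\mathcal D$ contains infinitely many elements with disjoint supports.

Now suppose one of the three numbers is irrational. If $(j,k)$ and $(j',k')$, with $j'>j$, share a grid (6), then for some integer $p\ge1$
$$a^{j'-j}=2^p,\qquad b(2^pk-k')+(2^p-1)u\in\mathbb Q.$$
This is impossible if $\log_2a$ is irrational, or if $b$ is rational and $u$ is irrational. If $b$ is irrational, it holds for at most one $k'$ when $j,k,j'$ are given.

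By Proposition 9(b), there is a bounded open interval $\Omega$ on no open subinterval of which $\psi$ is polynomial. We choose elements successively, with increasing $j$, so that the intervals $a^{-j}(\Omega+bk+u)$ are nested and no two elements share a grid (6). This is possible because, as $j'\to\infty$, arbitrarily many $k'$ satisfy the nesting condition, while each earlier element excludes at most one of them. After $N$ choices, a sufficiently short interval $I$ inside the last interval has $G(I)\ge N$. Thus $G(\mathcal D)=\infty$. □

## 6. Conclusion

Local finite dimensionality, which Kon and Raphael used for one kernel at one level, gives the optimal order $m$ for expansions over all levels. For affine dictionaries of a continuous compactly supported orthonormal MRA on the line, it is also necessary for the VC dimensions to stay finite.

By the standard sample bounds [1], signs of $m$-term expansions with finite grid number can be learned under any distribution, to excess risk $\varepsilon$ with probability $1-\eta$, from $O((m+\log(1/\eta))/\varepsilon^2)$ samples. No cutoff in resolution is needed. With infinite grid number, no distribution-free sample bound exists once $m\ge m_0$.

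We have not determined the least possible $m_0$, or whether the dichotomy extends to scalar dilations on $\mathbb R^d$. Proposition 7 shows that it fails when the coordinates are dilated separately.
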